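\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^\intercal}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\LARGE\bf A Square-Root Law for Coarse-Grained Velocity Guidance\\ of Linearized Ring-Road Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coarse-grained guidance steers traffic through instructions that human drivers hold between updates. This article asks how many drivers must be guided when every placement and every causal full-state policy is allowed. We study the linearized Optimal Velocity Model on a ring of $n$ string-unstable drivers. Velocity instructions of unrestricted magnitude reach all guided drivers simultaneously, at unpredictable instants at most $\Delta$ apart. We identify an explicit critical hold length $\Delta_c$. For fixed $\Delta<\Delta_c$, the least number of guided vehicles that can stabilize the ring is of order $\sqrt n$ as $n\to\infty$, and one platoon of consecutive vehicles attains this order. For fixed $\Delta>\Delta_c$, it is of order $n$. A positive fraction of the vehicles is also necessary if they are evenly spaced, if the design must satisfy Fridman's Lyapunov-Krasovskii inequalities, or if the drivers have independent reaction delays of fixed spread. The proofs rest on bounds for general linear plants, which show that the hold length attainable with $m$ inputs can grow quadratically in $m$.
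\end{abstract}

\section{INTRODUCTION}
Stop-and-go waves waste time and fuel, and experiments show that a controlled vehicle can damp them~\cite{stern}. Advice to human drivers offers a way to obtain this benefit without automation. A driver can only take in a new instruction occasionally, so the advice must be piecewise constant.

Li, Dong, and Wu~\cite{li} model such \textit{coarse-grained guidance} as a sampled-data system on a ring road. Their Lyapunov-Krasovskii analysis certifies that a linear gain for one guided vehicle is stabilizing for all update instants at most $\Delta$ apart. A sufficient condition of this kind cannot say what guidance is able to achieve. In particular, it leaves open the question on which deployment depends: for a given hold length, how many drivers must be guided, and where should they be?

This article answers the question for the linearized velocity guidance model of~\cite{li}, in which a guided driver keeps reacting to the vehicle ahead. We use the same stability requirement, with update instants common to all guided drivers and no bound on the instructions. When few drivers are guided, the total growth rate of the unstable modes is proportional to the number $n$ of vehicles. One would therefore expect that a fixed fraction must be guided. Below a critical hold length, this is false. The contributions are:
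\begin{itemize}
\item \textit{A bound for all policies.} Consider a linear plant whose unstable eigenvalues have sum $H$ and largest modulus $\rho$. Stabilization with $m$ held inputs requires $\sqrt{H\Delta}\le\max\{7m,\rho\Delta\}$ (Prop.~\ref{prop:converse}).
\item \textit{A matching policy.} Suppose the inputs form a chain $b,Ab,\dots,A^{m-1}b$ on the unstable modes, with $b$ cyclic and $m\ge12(\sqrt{H\Delta}+\rho\Delta)+13$. Suppose also that any zero eigenvalue is semisimple and controllable. Then the plant can be stabilized whenever $\Delta$ is below a limit that even full actuation cannot exceed (Props.~\ref{prop:modal} and~\ref{prop:chain}).
\item \textit{A square-root law with an exact threshold.} On a long string-unstable ring, order $\sqrt n$ guided vehicles are necessary and sufficient for fixed $\Delta<\Delta_c$, and order $n$ for fixed $\Delta>\Delta_c$ (Theorem~\ref{thm:main}). For the default parameters of~\cite{li}, $\Delta_c\approx9.2$\,s.
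\item \textit{Where the saving is lost.} Even spacing, the Lyapunov-Krasovskii certificate of~\cite{li}, and independent reaction delays of fixed spread each force order $n$ (Cor.~\ref{cor:linear}).
\end{itemize}
The results concern asymptotic stability of the linearized system. They give no guarantee on transients or collisions.

\section{RELATED WORK}
\subsection{Traffic stabilization with few controlled vehicles}
One continuously controlled vehicle can stabilize the linearized ring~\cite{cui,zheng}. For vehicles restricted to local car-following laws with constrained gains, required penetration rates are derived in~\cite{wu,bahavarnia}. Here neither the gains nor the information are restricted, and the only obstacle is uncertain timing.

\subsection{Guidance of human drivers}
Piecewise-constant advice is proposed by Sridhar and Wu~\cite{sridhar}, and policies for a range of hold lengths are learned in~\cite{cho}. The closest work is~\cite{li}, from which we take the model and the stability requirement. These studies construct or certify particular policies and do not bound all of them.

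\subsection{Sampled-data systems and fundamental limits}
Sampling with a known constant period preserves controllability outside a discrete set of periods~\cite{kalman}. For variable sampling there are many stability tests, surveyed in~\cite{hetel}. They include the inequalities of Fridman~\cite{fridman} used in~\cite{li}, and Mirkin~\cite{mirkin} relates such tests to the small gain theorem. Wakaiki, Okano, and Hespanha~\cite{wakaiki} find the exact range of constant clock offsets that linear controllers tolerate for first-order plants. For noisy input channels, Elia~\cite{elia} and Qiu, Gu, and Chen~\cite{qiu} compare total capacity with the entropy of the plant. We are not aware of an earlier quadratic law in the number of held inputs.

Several tools below are borrowed. Minimum-energy control under random perturbations is used as in the literature on noisy channels~\cite{elia,qiu}. Functions of a matrix are bounded by interpolation on its spectrum, as in~\cite{nikolski}. The policy imitates a continuous input, in the spirit of generalized holds~\cite{kabamba}, and steers the held values by the argument of Blackwell's approachability theorem~\cite{blackwell}.

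\section{PRELIMINARIES}
Consider $n\ge2$ vehicles on a single-lane ring, where vehicle $i$ follows vehicle $i-1$ (mod $n$) with spacing $s_i$ and velocity $v_i$. Unguided drivers obey the Optimal Velocity Model~\cite{bando} in the form $\dot v_i=\alpha(V(s_i)-v_i)+\beta\dot s_i$. The linearized errors around the uniform flow $(s^*,v^*)$ satisfy
\begin{equation}
\dot{\tilde s}_i=\tilde v_{i-1}-\tilde v_i,\qquad
\dot{\tilde v}_i=a_1\tilde s_i-a_2\tilde v_i+a_3\tilde v_{i-1},
\label{eq:hv}
\end{equation}
where $a_1=\alpha V'(s^*)$, $a_2=\alpha+\beta$, and $a_3=\beta$.

\begin{assumption}\label{as:unstable}
The drivers are string unstable: $\alpha,\beta>0$ and $\alpha+2\beta<2V'(s^*)$.
\end{assumption}

The transfer function from $\tilde v_{i-1}$ to $\tilde v_i$ is $G(z)=(a_3z+a_1)/(z^2+a_2z+a_1)$. Put $\omega_c=(2a_1-a_2^2+a_3^2)^{1/2}>0$. With $\sigma=\Re z$, expansion gives
\[
|z^2+a_2z+a_1|^2-|a_3z+a_1|^2=|z|^2(|z|^2-\omega_c^2)+2\sigma\,(a_2|z|^2+2a_1\sigma+\alpha a_1).
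\]
Hence $|G(\ii\omega)|>1$ exactly for $0<|\omega|<\omega_c$, and
\begin{equation}
\Re z\ge0,\quad|G(z)|\ge1\quad\Longrightarrow\quad|z|\le\omega_c .
\label{eq:disc}
\end{equation}
The \textit{entropy per driver} is
\[
h=\frac1\pi\int_0^{\omega_c}\ln|G(\ii\omega)|\,d\omega>0 .
\]
We write $|y|_P^2=y^*Py$, and $\Pol_d$ denotes the real polynomials of degree less than $d$. The constant $C$ may change from line to line. It never depends on time, the update instants, or the initial state.

\section{Coarse-grained Guidance Modeling}
A set $S$ of $m\ge1$ vehicles is guided. As in~\cite{li}, a guided driver replaces the optimal velocity $V(s_i)$ by the advised velocity $v^*+u_i$, so that
\begin{equation}
\dot{\tilde v}_i=-a_2\tilde v_i+a_3\tilde v_{i-1}+\alpha u_i,\qquad i\in S .
\label{eq:guided}
\end{equation}
On the invariant hyperplane $\sum_i\tilde s_i=0$, the ring is a system
\begin{equation}
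\dot x(t)=Ax(t)+Bu(t),\qquad u(t)=u_k\in\R^m\quad\text{for }t\in[t_k,t_{k+1}).
\label{eq:plant}
\end{equation}

\begin{definition}\label{def:stab}
A \textit{schedule} with hold length $\Delta$ is a sequence $0=t_0<t_1<\cdots\to\infty$ with $\tau_k=t_{k+1}-t_k\le\Delta$. A \textit{policy} chooses $u_k$ as an arbitrary function of $x(0),t_0,\dots,t_k$. System~\eqref{eq:plant} is \textit{$\Delta$-stabilizable} if there are a policy and $C,\varepsilon>0$ with $|x(t)|+|u(t)|\le Ce^{-\varepsilon t}|x(0)|$ for every initial state and every such schedule. For the ring, $m^*(n,\Delta)$ is the least $m$ for which some placement $S$ is $\Delta$-stabilizable.
\end{definition}

A policy thus knows the whole past trajectory, but not the time of the next update. The drivers' remaining reaction to the vehicle ahead is essential. Under ideal acceleration guidance $\dot{\tilde v}_1=u$, the ring is an open chain, and $u_k=-\tilde v_1(t_k)/\Delta$ stabilizes it for every $\Delta$.

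For a general real system~\eqref{eq:plant}, choose coordinates $x=(x_s,x_z,x_u)$ in which $A=\operatorname{diag}(A_s,A_z,A_u)$, with input blocks $B_s,B_z,B_u$. Here $A_s$ is Hurwitz, $A_z$ is nilpotent, and the eigenvalues $\lambda_1,\dots,\lambda_N$ of $A_u$ are nonzero with $\sigma_j=\Re\lambda_j\ge0$. Put
\[
H=\sum_j\sigma_j,\qquad\rho=\max_j|\lambda_j|,
\]
both zero if $N=0$. We call $H$ the \textit{entropy}. The derivative $y=A_ux_u+B_uu$ evolves freely between updates and jumps at them:
\begin{equation}
\dot y=A_uy,\qquad y(t_k)=y(t_k^-)+B_uw_k,\qquad w_k=u_k-u_{k-1},
\label{eq:jump}
\end{equation}
with $u_{-1}=0$. Since $A_u$ is invertible, $y(0^-)$ is arbitrary and $(y,u)$ determines $x_u$.

\section{HOLD LENGTH ANALYSIS}
This section treats a general system~\eqref{eq:plant}. We derive two necessary conditions and then a policy that matches them.

\subsection{A modal bound}
Let $\lambda=\sigma+\ii\omega$ with $\sigma\ge0$ and $\omega>0$, and put $\Gamma_\lambda(\tau)=\int_0^\tau e^{\lambda t}dt$. The function $\Im\Gamma_\lambda$ is positive on $(0,\pi/\omega]$, strictly decreasing on $[\pi/\omega,2\pi/\omega]$, and nonpositive at $2\pi/\omega$. Let $\theta(\lambda)$ be its unique zero in $(\pi/\omega,2\pi/\omega]$, so that
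\begin{equation}
e^{\sigma\theta}(\omega\cos\omega\theta-\sigma\sin\omega\theta)=\omega .
\label{eq:theta}
\end{equation}
Set $\theta(\bar\lambda)=\theta(\lambda)$, and $\theta(\lambda)=\infty$ for real $\lambda$. Then $\theta$ is continuous off the real axis, and $\theta(c\lambda)=\theta(\lambda)/c$ for $c>0$.

\begin{proposition}\label{prop:modal}
(a) If~\eqref{eq:plant} is $\Delta$-stabilizable, then $\Delta\le\theta(\lambda_j)$ for all $j$.

(b) Let $\lambda\ne0$, $\Re\lambda\ge0$, and $\Delta<\theta(\lambda)$. There is $c\in\mathbb C$, real if $\lambda$ is real, with $\Re\big(c(e^{\lambda\tau}-1)\big)\ge\tau$ for $0\le\tau\le\Delta$.
\end{proposition}
\begin{proof}
(a) Suppose $\Delta>\theta=\theta(\lambda)$ for an eigenvalue with $\omega>0$. The number $\Gamma_\lambda(\theta)$ is real, and $e^{\lambda\theta}=1+\lambda\Gamma_\lambda(\theta)$ gives $\omega\Gamma_\lambda(\theta)=e^{\sigma\theta}\sin\omega\theta$. If $\sigma=0$, then $\Gamma_\lambda(\theta)=0$. If $\sigma>0$, then $\theta<2\pi/\omega$ and $\Gamma_\lambda(\theta)<0$. In that case the continuous argument of $\Gamma_\lambda(\tau)$ starts at $0$ and exceeds $\pi$ just after $\theta$.

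In both cases there are $\tau',\tau''\in(0,\Delta]$ such that $0$ lies on the segment from $\Gamma_\lambda(\tau')$ to $\Gamma_\lambda(\tau'')$. The coordinate $\zeta$ of $x$ given by a left eigenvector for $\lambda$ obeys
\[
\zeta(t_{k+1})=\zeta(t_k)+\Gamma_\lambda(\tau_k)\,\dot\zeta(t_k^+).
\]
Whatever $u_k$ is, one of the two durations does not decrease $\Re\zeta$. If $\Re\zeta(0)>0$, some schedule therefore prevents convergence.

(b) The real case is clear. For $\omega>0$, the curve $\Gamma_\lambda(\tau)/\tau$ starts at $1$ and lies in the open upper half-plane for $0<\tau\le\Delta$. By compactness it lies in a sector of opening less than $\pi$ and stays away from $0$. Hence $\Re(c'\Gamma_\lambda(\tau))\ge\tau$ for some $c'$, and we take $c=c'/\lambda$.
\end{proof}

Part (a) does not involve $B$, so it also limits a fully actuated plant.

\subsection{A Lyapunov bound for all policies}
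We first extract a quadratic Lyapunov function from an arbitrary stabilizing policy.

\begin{lemma}\label{lem:riccati}
Let all eigenvalues of $F$ have modulus greater than one. Consider $y_{k+1}=F_{\ell_k}y_k+D_{\ell_k}w_k$, where the letters $\ell_k$ range over a finite set and each $F_\ell$ is a positive integer power of $F$. Suppose that for every $y_0$ one can choose $w_k$ as a function of $\ell_0,\dots,\ell_{k-1}$ so that $y_k\to0$ along every letter sequence. Then for every probability distribution on the letters there is $P>0$ with
\begin{equation}
|y|_P^2=\min_w\Big(|w|^2+\mathbb E\,|F_\ell y+D_\ell w|_P^2\Big)\quad\text{for all }y.
\label{eq:bellman}
\end{equation}
\end{lemma}
\begin{proof}
Run the given strategy from each standard basis vector, and let $Y_k$ be the matrix of the resulting states. Along each sequence there is a first $k$ with $\|Y_k\|\le1/2$. This index is locally constant on the compact space of sequences, hence bounded. Take linear combinations of the basis responses and restart at this index. For every $y_0$, this gives a causal input for which $|y_k|+|w_k|$ decays exponentially, uniformly over the sequences. Call any input with this property admissible.

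The pairs $(y_0,w)$ with $w$ admissible form a vector space. With independent letters, $\mathbb E\sum_k|w_k|^2$ is a nonnegative quadratic form on it. Its infimum over $w$ is therefore a quadratic form $|y_0|_P^2$. After the first step the continuation can be chosen separately for each letter, which gives~\eqref{eq:bellman}. Finally, admissible inputs satisfy
\begin{equation}
y_0=-\sum_{k\ge0}(F_{\ell_k}\cdots F_{\ell_0})^{-1}D_{\ell_k}w_k .
\label{eq:moment}
\end{equation}
The coefficients decay exponentially, so $|y_0|^2\le C\sum_k|w_k|^2$ and $P>0$.
\end{proof}

\begin{proposition}\label{prop:converse}
If system~\eqref{eq:plant} with $m\ge1$ inputs is $\Delta$-stabilizable, then
\[
\sqrt{H\Delta}\le\max\{7m,\ \rho\Delta\}.
\]
\end{proposition}
\begin{proof}
Put $\mu=\sqrt{H\Delta}$. We may assume $\mu>\max\{4,\rho\Delta\}$. Discard the block of $A_u$ with purely imaginary eigenvalues, which leaves $H$ unchanged. Let
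\[
L=\lceil\mu\rceil,\qquad\tau=\Delta/L,\qquad F=e^{A_u\tau},\qquad p=e^{-11},
\]
so that $\mu-1\le H\tau\le\mu$.

\textit{Step 1: a norm adapted to the policy.} Use schedules with $\tau_k=\ell_k\tau$ and $\ell_k\in\{1,\dots,L\}$. For small fixed $t>0$ we have $x_u(t_k+t)-x_u(t_k)=\big(\int_0^te^{A_us}ds\big)y(t_k)$, with an invertible matrix. Thus $x\to0$ implies $y\to0$. Lemma~\ref{lem:riccati} applies to $y_k=y(t_k^-)$, which obeys $y_{k+1}=F^{\ell_k}(y_k+B_uw_k)$. Choose the distribution with $\Pr(\ell>i)=p^i$ for $0\le i<L$, and put
\[
M=\mathbb E\big[(F^\ell)\T PF^\ell\big],\qquad Q=\sum_{i=0}^{L-1}p^i(F^i)\T PF^i\ \ge P .
\]
Telescoping and~\eqref{eq:bellman} give
\begin{align}
F\T QF-Q&=M-P=MB_u(I+B_u\T MB_u)^{-1}B_u\T M,\label{eq:rank}\\
pF\T QF&=Q-P+p^L(F^L)\T PF^L\le Q+p^L(F^L)\T QF^L.\label{eq:shift}
\end{align}
Take operator norms and singular values with respect to $|\cdot|_Q$. By~\eqref{eq:rank}, all singular values of $F$ are at least one and at most $m$ exceed one. Their product is $\det F=e^{H\tau}$, so $\|F\|\ge e^{H\tau/m}$. Now~\eqref{eq:shift} yields
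\begin{equation}
p\,e^{2H\tau/m}\le1+p^L\|F^L\|^2 .
\label{eq:key}
\end{equation}

\textit{Step 2: growth over a full hold.} Let $\zeta_j=e^{-\lambda_j\tau}$ and $\Theta(\zeta)=\prod_j(\zeta-\zeta_j)/(1-\bar\zeta_j\zeta)$. Then $\Theta(F^{-1})=0$ by the Cayley--Hamilton theorem. Let $\psi$ be the Taylor polynomial of $1/\Theta$ at $0$ of degree $L-1$. The function $f=(1-\psi\Theta)/\zeta^L$ is analytic near the closed unit disc, and $f(F^{-1})=F^L$. Von Neumann's inequality~\cite{nagy} states that $\|f(Z)\|\le\max_{|\zeta|=1}|f|$ for every Hilbert space contraction $Z$. Since $F^{-1}$ is a contraction,
\[
\|F^L\|\le1+\max_{|\zeta|=1}|\psi|.
\]
Put $R=2\mu/\Delta$, so that $R\ge2\sigma_j$. On the circle $|\zeta|=e^{-R\tau}$,
\[
\left|\frac{1-\bar\zeta_j\zeta}{\zeta-\zeta_j}\right|
\le\frac{1-|\zeta_j||\zeta|}{|\zeta_j|-|\zeta|}
=\frac{\sinh((R+\sigma_j)\tau/2)}{\sinh((R-\sigma_j)\tau/2)}
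\le e^{\sigma_j\tau+4\sigma_j/R},
\]
where the last step uses $(\ln\sinh t)'=\coth t\le1+1/t$. By Cauchy's estimate, each coefficient of $\psi$ has modulus at most $e^{H\tau+4H/R+R\Delta}\le e^{5\mu}$. Hence $\|F^L\|\le(\mu+2)e^{5\mu}$.

It follows that $p^L\|F^L\|^2\le(\mu+2)^2e^{-\mu}\le1$. Then~\eqref{eq:key} gives $2(\mu-1)/m\le11+\ln2$, and so $\mu\le7m$.
\end{proof}

Step 2 explains the square root. During one hold, volume grows by $e^{H\Delta}$, but in the norm $|\cdot|_Q$ no vector grows by more than $e^{O(\sqrt{H\Delta})}$.

\subsection{A matching policy}
We say that the inputs form a \textit{chain} if, after an invertible change of input coordinates,
\[
B_u=[\,b,\ A_ub,\ \dots,\ A_u^{m-1}b\,]\quad\text{with }(A_u,b)\text{ controllable}.
\]

\begin{proposition}\label{prop:chain}
Suppose that the inputs form a chain, and that either the block $A_z$ is absent or $A_z=0$ with $B_z$ surjective. If $\Delta<\theta(\lambda_j)$ for all $j$ and
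\begin{equation}
m\ge12\big(\sqrt{H\Delta}+\rho\Delta\big)+13,
\label{eq:enough}
\end{equation}
then system~\eqref{eq:plant} is $\Delta$-stabilizable.
\end{proposition}

In the rest of this subsection we assume these hypotheses and write $A$ for $A_u$. We identify $\R^m$ with $\Pol_m$, so that a jump $w$ changes $y$ by $w(A)b$. Put $\mu=\sqrt{H\Delta}$ and $d=\lfloor m/2\rfloor$, so that $d\ge6(\mu+\rho\Delta+1)$.

The first two lemmas show that jumps of degree less than $d$ can drive $y$ to zero. This is not enough, because the jumps accumulate in the held value $u$ and leave the system at a wrong equilibrium. The third lemma uses the other half of the chain to remove this offset.

\begin{lemma}\label{lem:filter}
There is a real, stable, strictly proper rational function $\phi$ with $\phi(A)=A^d$ and $\sup_\omega|\phi(\ii\omega)|\,\Delta^d/d!<1$.
\end{lemma}
\begin{proof}
Fix $\delta>0$ with $N\delta\Delta\le1$, and put $\Pi(z)=\prod_j(z-\lambda_j)/(z+\bar\lambda_j+\delta)$. This function is real and stable, $|\Pi(\ii\omega)|\le1$, and $\Pi(A)=0$. Let $R=d/(6\Delta)$, so that $(R-\rho)\Delta\ge\mu+1$. For $|z|\ge R$,
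\[
\frac1{|\Pi(z)|}=\prod_j\Big|1+\frac{2\sigma_j+\delta}{z-\lambda_j}\Big|
\le\exp\frac{2H+N\delta}{R-\rho}\le e^{2\mu+1}\le e^{d/3-1}=:M_0 .
\]
Thus $1/\Pi(z)=\sum_{i\ge0}c_iz^{-i}$ with $|c_i|\le M_0R^i$. Define
\[
\phi(z)=z^d-\Pi(z)\sum_{i\le d}c_iz^{d-i}.
\]
Then $\phi(A)=A^d$. For $|z|>R$ we also have $\phi(z)=\Pi(z)\sum_{i>d}c_iz^{d-i}$, so $\phi$ is strictly proper. If $|\omega|\le(1+1/d)R$, the first formula gives $|\phi(\ii\omega)|\le e(d+2)M_0R^d$. Otherwise the second gives $|\phi(\ii\omega)|\le dM_0R^d$. Since $d!\ge(d/e)^d$ and $d\ge6$,
\[
\sup_\omega|\phi(\ii\omega)|\,\frac{\Delta^d}{d!}\le(d+2)\big(e^{4/3}/6\big)^d<1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:emulate}
There is $\varepsilon>0$ with the following property. Let $b'\in\R^N$ and $y_0\in\operatorname{span}\{A^jb':j\ge0\}$. One can choose $r_k\in\Pol_d$ for $k\ge1$, depending only on $y_0,t_0,\dots,t_k$, so that the solution of $\dot y=Ay$, $y(0)=y_0$, with jumps $r_k(A)b'$ at $t_k$ satisfies
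\[
|y(t)|+\sum_{t_k\ge t}|r_k|\le Ce^{-\varepsilon t}|y_0|
\]
on every schedule. The constant $C$ may depend on $b'$.
\end{lemma}
\begin{proof}
For a scalar signal $\nu$, write $\hat\nu(A)=\int_0^\infty e^{-At}\nu(t)\,dt$ and
\[
(J\nu)(t)=\int_{t_k}^t\frac{(t-s)^{d-1}}{(d-1)!}\,\nu(s)\,ds,\qquad t\in[t_k,t_{k+1}).
\]
Let $\Phi$ be the causal convolution operator with transfer function $\phi$. On $L^2([0,\infty),e^{2\varepsilon t}dt)$, Young's inequality gives $\|J\|\le e^{\varepsilon\Delta}\Delta^d/d!$, and $\|\Phi\|=\sup_{\Re z=-\varepsilon}|\phi(z)|$ for small $\varepsilon$. By Lemma~\ref{lem:filter} we can fix $\varepsilon>0$ so that the product of these bounds is less than one.

By controllability on the span of the $A^jb'$, there is $\nu_0\in L^2[0,1]$, linear in $y_0$, with $\hat\nu_0(A)b'=-y_0$. The Neumann series solves
\[
\nu=\nu_0+\Phi J\nu
\]
with weighted norm at most $C|y_0|$. On $[0,t]$ the solution depends only on the update instants before $t$. We regard $\nu$ as a virtual continuous input, and at each update apply a Taylor approximation of the effect that it would have had:
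\[
r_{k+1}(z)=\int_{t_k}^{t_{k+1}}\sum_{i<d}\frac{z^i(t_{k+1}-s)^i}{i!}\,\nu(s)\,ds .
\]
Since $|r_{k+1}|\le C\int_{t_k}^{t_{k+1}}|\nu|$, the Cauchy--Schwarz inequality gives the claimed bound on the jumps. Taylor's formula with integral remainder gives
\[
e^{-At_{k+1}}r_{k+1}(A)=\int_{t_k}^{t_{k+1}}e^{-At}\big(\nu(t)I-(J\nu)(t)A^d\big)\,dt .
\]
The norm of $e^{-At}$ grows at most polynomially, so we may sum over $k$. As $A^d=\phi(A)$,
\[
\sum_{k\ge1}e^{-At_k}r_k(A)b'=\big(\hat\nu(A)-\phi(A)\widehat{J\nu}(A)\big)b'=\hat\nu_0(A)b'=-y_0 .
\]
Hence $y(t)=-\sum_{t_k>t}e^{-A(t_k-t)}r_k(A)b'$, and the bound on $y$ follows from the bound on the jumps.
\end{proof}

\begin{lemma}\label{lem:maneuver}
For every nonzero linear functional $\xi$ on $\Pol_m$ there is a causal choice of jumps $w_k\in\Pol_m$, $k\ge0$, such that, from $y(0^-)=0$ and on every schedule,
\[
|y(t)|+\sum_{t_k\ge t}|w_k|\le C_\xi e^{-\varepsilon t}
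\qquad\text{and}\qquad\xi\Big(\sum_kw_k\Big)\le-1 .
\]
\end{lemma}
\begin{proof}
Among the nonzero $q\in\Pol_{d+1}$ with
\begin{equation}
\xi(qr)=0\quad\text{for all }r\in\Pol_d,
\label{eq:annihilate}
\end{equation}
choose one of least degree. Such a $q$ exists because these are $d$ linear conditions on $d+1$ coefficients, and $qr\in\Pol_{2d}\subset\Pol_m$. Apply Lemma~\ref{lem:emulate} with $b'=q(A)b$. Since $b$ is cyclic, every vector in $q(A)\R^N$ can be driven to zero by jumps $qr_k$, and $\xi$ vanishes on all of these jumps.

We claim that there are $Y\in\Pol_m$ and a smooth map $w:[0,\Delta]\to\Pol_m$ with $w(0)=0$ such that
\begin{equation}
\xi(w(\tau))\le-\tau,\qquad
\eta(\tau):=(e^{A\tau}-I)Y(A)b+w(\tau)(A)b\ \in\ q(A)\R^N .
\label{eq:claim}
\end{equation}

\textit{Case 1: no root of $q$ is an eigenvalue of $A$.} Then $q(A)\R^N=\R^N$. Take $Y=0$ and $w(\tau)=-\tau w_*$, where $\xi(w_*)=1$.

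\textit{Case 2: an eigenvalue $\lambda$ is a root of $q$.} Write $q=q_\lambda\tilde q$, where $q_\lambda$ is the real minimal polynomial of $\lambda$, of degree $j\in\{1,2\}$. If $g\in\Pol_j$ is the remainder of $r\in\Pol_d$ modulo $q_\lambda$, then $\xi(\tilde qr)=\xi(\tilde qg)$ by~\eqref{eq:annihilate}. By minimality of $q$, the functional $g\mapsto\xi(\tilde qg)$ is therefore nonzero on $\Pol_j$. Evaluation at $\lambda$ identifies $\Pol_j$ with $\R$ or $\mathbb C$. Hence $\xi(\tilde qg)=\Re(c_0g(\lambda))$ for some $c_0\ne0$, real if $\lambda$ is real.

Take $c$ from Prop.~\ref{prop:modal}(b), and let $g_\tau\in\Pol_j$ satisfy $g_\tau(\lambda)=ce^{\lambda\tau}/c_0$. Put $Y=\tilde qg_0$ and $w(\tau)=\tilde q(g_0-g_\tau)$. Then
\[
\xi(w(\tau))=-\Re\big(c(e^{\lambda\tau}-1)\big)\le-\tau,\qquad
\eta(\tau)=\tilde q(A)\big(e^{A\tau}g_0(A)-g_\tau(A)\big)b .
\]
The real entire function $e^{z\tau}g_0(z)-g_\tau(z)$ vanishes at $\lambda$, so it is divisible by $q_\lambda$. Thus $\eta(\tau)\in q(A)\R^N$, which proves the claim.

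Let $t_{\bar k}$ be the first update instant with $t_{\bar k}\ge1$. Apply the jump $Y$ at $t_0$. At each $t_k$ with $1\le k\le\bar k$, apply the jump $w(\tau_{k-1})$. By~\eqref{eq:claim}, the hold and this jump together turn $Y(A)b$ into $Y(A)b+\eta(\tau_{k-1})$. Start a new copy of the rule of Lemma~\ref{lem:emulate} at $t_k$ to remove $\eta(\tau_{k-1})$. At $t_{\bar k}$, also apply the jump $-Y$. Let $w_k$ be the sum of all jumps prescribed at $t_k$.

We have $|w(\tau)|+|\eta(\tau)|\le C\tau$ and $t_{\bar k}\le1+\Delta$, so superposition gives the exponential bound. The jumps $\pm Y$ cancel in the sum, and $\xi$ vanishes on the jumps of every copy. Hence $\xi(\sum_kw_k)\le-t_{\bar k}\le-1$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:chain}]
\textit{Step 1: stabilizing $(y,u)$.} Identify functionals with vectors. The maneuver of Lemma~\ref{lem:maneuver} for a unit vector $\xi_0$ satisfies $\langle\xi,\sum w_k\rangle\le-1/2$ whenever $|\xi-\xi_0|<1/(2C_{\xi_0})$. By compactness, finitely many maneuvers serve all unit vectors $\xi$ in this way, with a common constant $C_1\ge1$.

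Work in rounds, each ending at the first update instant at least $T$ after its start. Let $(y,u)$ be the state just before a round begins. Superpose two rules:
\begin{itemize}
\item the rule of Lemma~\ref{lem:emulate} for $y$, with $b'=b$, whose jumps have total size at most $C_2|y|$ for some $C_2>0$;
\item if $u\ne0$, a maneuver serving $\xi=u/|u|$, multiplied by $|u|/(2C_1^2)$.
\end{itemize}
If run forever, the second rule alone would move $u$ to a vector of squared norm at most
\[
|u|^2\Big(1-\frac1{2C_1^2}+\frac1{4C_1^2}\Big)=:\kappa^2|u|^2,\qquad0<\kappa<1 .
\]
The state $(y^+,u^+)$ just before the next round therefore satisfies
\[
|y^+|\le Ce^{-\varepsilon T}(|y|+|u|),\qquad
|u^+|\le\kappa|u|+C_2|y|+Ce^{-\varepsilon T}|u| .
\]
For large $T$, each round contracts the norm $|u|+(C_2/\kappa)|y|$ by a fixed factor. A round lasts at most $T+\Delta$, and the state grows by a bounded factor during it. Thus $(y,u)$ decays exponentially, at some rate $\varepsilon'>0$.

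\textit{Step 2: the integrators $\dot x_z=B_zu$.} Only increments of $u$ enter~\eqref{eq:jump}. Step 1 therefore also steers $(y,u)$ exponentially to $(0,\bar u)$ for any constant $\bar u$. Use outer rounds of length between $T'$ and $T'+\Delta$. In each, take the target $\bar u=-B_z^\dagger x_z/T'$, where $B_z^\dagger$ is a right inverse and $x_z$ is the value at the start of the round. With $C$ independent of $T'\ge1$,
\[
|x_z^+|\le C\Big(|y|+|u|+\frac{|x_z|}{T'}\Big),\qquad
|y^+|+|u^+|\le C\frac{|x_z|}{T'}+Ce^{-\varepsilon'T'}(|y|+|u|).
\]
For large $T'$, this contracts $|y|+|u|+|x_z|/\sqrt{T'}$. Hence $u$, $x_z$, and $x_u=A_u^{-1}(y-B_uu)$ decay exponentially. So does $x_s$, because $A_s$ is Hurwitz.
\end{proof}

\section{Application to the Ring Road}
Define the \textit{critical hold length}
\begin{equation}
\Delta_c=\inf\{\theta(\lambda):\ \Re\lambda>0,\ |G(\lambda)|=1\}.
\label{eq:critical}
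\end{equation}
Under Assumption~\ref{as:unstable} such $\lambda$ exist, and none is real because $0<G<1$ on the positive axis. With~\eqref{eq:disc}, this gives $\pi/\omega_c\le\Delta_c<\infty$. The next lemma, proved in Appendix~A, describes the spectrum of the guided ring.

\begin{lemma}\label{lem:ring}
Under Assumption~\ref{as:unstable}, the following hold for every $n\ge2$ and every placement of $m\ge1$ guided vehicles.
\begin{enumerate}
\item[(a)] The block $A_z$ is absent, or $A_z=0$ with $B_z$ surjective. If $S=\{1,\dots,m\}$, the inputs form a chain.
\item[(b)] $\rho\le\omega_c$, and $\theta(\lambda_j)\ge\Delta_c$ for all $j$.
\item[(c)] $|H-hn|\le C_0m$, where $C_0$ depends only on $a_1,a_2,a_3$.
\item[(d)] For each $\Delta>\Delta_c$ there are $c>0$ and $n_0$, depending only on $\Delta,a_1,a_2,a_3$, such that $n\ge n_0$ and $m\le cn$ imply $\theta(\lambda_j)<\Delta$ for some $j$.
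\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:main}
Consider the linearized ring~\eqref{eq:hv}, \eqref{eq:guided} under Assumption~\ref{as:unstable}, with a common update schedule as in Definition~\ref{def:stab}. Fix $\Delta>0$ and let $n\to\infty$.
\begin{enumerate}
\item[(i)] If $\Delta<\Delta_c$, then
\[
\Big(\frac17-o(1)\Big)\sqrt{hn\Delta}\ \le\ m^*(n,\Delta)\ \le\ \big(12+o(1)\big)\sqrt{hn\Delta}.
\]
The upper bound is achieved by guiding consecutive vehicles.
\item[(ii)] If $\Delta>\Delta_c$, there is $c>0$ with $cn\le m^*(n,\Delta)\le n$ for all large $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) For $m=O(\sqrt n)$, Lemma~\ref{lem:ring}(b,c) gives $H=hn+O(\sqrt n)$ and $\rho\Delta=O(1)$ for every placement. Fix $\delta\in(0,1)$ and let $n$ be large. Prop.~\ref{prop:converse} excludes every placement with $m\le(1-\delta)\sqrt{hn\Delta}/7$. For $m=\lceil(12+\delta)\sqrt{hn\Delta}\rceil$ consecutive vehicles, \eqref{eq:enough} holds, and Lemma~\ref{lem:ring}(a,b) supplies the other hypotheses of Prop.~\ref{prop:chain}.

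(ii) The lower bound follows from Lemma~\ref{lem:ring}(d) and Prop.~\ref{prop:modal}(a). If all vehicles are guided, the nonzero eigenvalues solve $(z+a_2)^n=a_3^n$ and have negative real part. Then $N=0$, and Prop.~\ref{prop:chain} applies for $n\ge13$.
\end{proof}

The same bounds describe the hold limit. Let $\Delta^*(n,m)$ be the supremum of the $\Delta$ for which some placement of $m$ vehicles is $\Delta$-stabilizable.

\begin{corollary}\label{cor:hold}
In the setting of Theorem~\ref{thm:main}, let $n,m\to\infty$. If $m=o(\sqrt n)$, then
\[
\big(1-o(1)\big)\frac{m^2}{144\,hn}\le\Delta^*(n,m)\le\big(1+o(1)\big)\frac{49\,m^2}{hn}.
\]
If $m/\sqrt n\to\infty$ and $m/n\to0$, then $\Delta^*(n,m)\to\Delta_c$.
\end{corollary}
\begin{proof}
In both regimes $H\sim hn$, and $\Delta$-stabilizability persists when $\Delta$ decreases. In the first regime take $\Delta=c\,m^2/(hn)$, which tends to zero. Prop.~\ref{prop:chain} eventually applies if $c<1/144$, and Prop.~\ref{prop:converse} eventually excludes $c>49$. In the second regime, Prop.~\ref{prop:chain} eventually applies to each fixed $\Delta<\Delta_c$. Lemma~\ref{lem:ring}(d) and Prop.~\ref{prop:modal}(a) eventually exclude each fixed $\Delta>\Delta_c$.
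\end{proof}

\section{Extensions to Restricted Designs and Human Errors}
The policy of Theorem~\ref{thm:main}(i) is nonlinear, uses a platoon, and relies on simultaneous updates. We now examine three natural departures from this setting. The two propositions are proved in Appendix~B.

\subsection{Lyapunov-Krasovskii designs}
For $u_k=-Kx(t_k)$, put $A_1=-BK$ and $A_c=A+A_1$. The inequalities of~\cite[Prop.~2]{li}, due to Fridman~\cite{fridman}, ask for $P,U>0$ and $P_2,P_3$ that make the following forms, in $(x,\dot x)$ and $(x,\dot x,v)$ respectively, negative definite:
\begin{equation}
\begin{aligned}
&2x\T P\dot x+\Delta|\dot x|_U^2+2(P_2x+P_3\dot x)\T(A_cx-\dot x),\\
&2x\T P\dot x-\Delta|v|_U^2+2(P_2x+P_3\dot x)\T(A_cx-\Delta A_1v-\dot x).
\end{aligned}
\label{eq:lk}
\end{equation}

\begin{proposition}\label{prop:lk}
If these inequalities are feasible for system~\eqref{eq:plant} with some gain $K$, then $H\Delta\le7m$.
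\end{proposition}

In the first regime of Cor.~\ref{cor:hold}, the best hold length that they certify thus falls short of $\Delta^*(n,m)$ by a factor of order at least $m$.

\subsection{Independent reaction delays}
Following the reaction delay model of~\cite{li}, let instructions be issued at the times $k\Delta$. Driver $i$ adopts the $k$th instruction at time $k\Delta+\delta_k^i$, where $0\le\delta_k^i\le\Sigma<\Delta$. The delays may vary arbitrarily with $i$ and $k$. The policy knows the initial state and all delays from earlier periods.

\begin{proposition}\label{prop:delay}
If some policy drives the state of $\dot x=Ax+Bu$, $u\in\R^m$, to zero for every initial state and all such delays, then $H\Sigma\le3m$.
\end{proposition}

\subsection{Consequences for the number of guided vehicles}
\begin{corollary}\label{cor:linear}
Under Assumption~\ref{as:unstable}, fix $\Delta>0$ and $\Sigma\in(0,\Delta)$. There is $c>0$, independent of $n$, such that stabilizing the linearized ring requires $m\ge cn$ in each of these cases:
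\begin{enumerate}
\item[(a)] $m$ divides $n$ and the guided vehicles are evenly spaced, with any policy;
\item[(b)] the policy is a gain certified by~\eqref{eq:lk}, with any placement;
\item[(c)] the drivers have independent reaction delays in $[0,\Sigma]$, with any placement and policy.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Averaging the state and input over the $m$ translates gives a $\Delta$-stabilizable ring of $n/m$ vehicles with one guided vehicle. If $n/m\ge2$, Lemma~\ref{lem:ring}(b,c) and Prop.~\ref{prop:converse} give $(hn/m-C_0)\Delta\le\max\{7,\omega_c\Delta\}^2$. This bounds $n/m$.

(b, c) Combine $H\ge hn-C_0m$ with Prop.~\ref{prop:lk} or Prop.~\ref{prop:delay}.
\end{proof}

\section{Numerical Values}
The defaults of~\cite{li} are $\alpha=0.6$, $\beta=0.9$, and $V'(s^*)=\pi/2$. Evaluating the formulas above gives
\[
\omega_c\approx0.667\ \text{s}^{-1},\qquad h\approx2.8\times10^{-3}\ \text{s}^{-1},\qquad\Delta_c\approx9.2\ \text{s}.
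\]
These values are illustrative and are not used in the proofs. The drivers are only mildly string unstable, and guiding about $4.2\%$ of them already removes all unstable eigenvalues. At $\Delta=2$\,s, condition~\eqref{eq:enough} with $H\approx hn$ asks for about $0.9\sqrt n+29$ vehicles. With the present constants, the square-root count is the smaller one only for rings with more than about $1500$ vehicles.

\section{Conclusion}
For linearized velocity guidance with common, unpredictable update instants, the number of guided vehicles needed changes from order $\sqrt n$ to order $n$ at the hold length $\Delta_c$. Below this threshold, a platoon needs far fewer vehicles than an evenly spaced fleet on a long ring. The Lyapunov-Krasovskii certificate~\eqref{eq:lk} cannot detect this advantage, and independent reaction delays of fixed spread remove it.

Three questions remain. The first is the exact constant in Theorem~\ref{thm:main}(i), together with the case $\Delta=\Delta_c$. The second is whether $O(\sqrt n)$ vehicles tolerate independent delays of order $n^{-1/2}$, the most that Prop.~\ref{prop:delay} allows. The third concerns transients. We have not bounded how the constants in Definition~\ref{def:stab} depend on $n$, and such a bound is needed before input limits and collisions can be addressed.

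\section*{APPENDIX}
\subsection*{A. Spectrum of the guided ring}
\begin{proof}[Proof of Lemma~\ref{lem:ring}]
The spacings of the guided vehicles do not enter any right-hand side. The remaining variables, all velocities and the unguided spacings, therefore satisfy a closed system $\dot x'=A'x'+B'u$. It is a loop of stable blocks with transfer functions $G$ and $G_1(z)=a_3/(z+a_2)$, so
\begin{equation}
\det(zI-A')=(z+a_2)^m(z^2+a_2z+a_1)^{n-m}\big(1-\Lambda(z)\big),\qquad\Lambda=G_1^mG^{n-m}.
\label{eq:char}
\end{equation}
On $\Re z\ge0$ we have $|G_1|\le a_3/a_2<1$. In particular $\Lambda(0)<1$, and $A'$ is invertible. The map $x\mapsto x'$ is onto, and $A$ vanishes on its kernel. Hence $A_z=0$, the pair $(A_u,B_u)$ is the corresponding block of $(A',B')$, and the $\lambda_j$ are the zeros of $1-\Lambda$ in $\Re z\ge0$.

(a) Any vector in the hyperplane $\sum\tilde s_i=0$ can be written as $Ax+Bu$. Indeed, choose the velocities to produce its spacing components. Then choose the unguided spacings and $u$ to produce its velocity components, and one guided spacing to put $x$ in the hyperplane. Thus $B_z$ is surjective.

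Let $S=\{1,\dots,m\}$, and let $e_i$ be the coordinate vector of $\tilde v_i$ in $x'$. The columns of $B'$ are $\alpha e_1,\dots,\alpha e_m$, and $A'e_i=-a_2e_i+a_3e_{i+1}$ for $i<m$. A triangular change of inputs therefore turns $B'$ into $[e_1,A'e_1,\dots,(A')^{m-1}e_1]$. Cancelling the term $a_3\tilde v_n$ at vehicle $1$ leaves a Hurwitz cascade. So $(A',e_1)$ is stabilizable, and its block $(A_u,b)$ is controllable.

(b) From $\Lambda(\lambda_j)=1$ we get $|G(\lambda_j)|>1$, and~\eqref{eq:disc} gives $\rho\le\omega_c$. If $\Re\lambda>0$ and $|G(\lambda)|>1$, then $|G(c\lambda)|=1$ for some $c>1$. Hence $\theta(\lambda)=c\,\theta(c\lambda)\ge\Delta_c$. By continuity, $\theta(\lambda)\ge\Delta_c$ also holds when $\Re\lambda=0$ and $|G(\lambda)|>1$.

(c) The function $\Lambda$ is stable and has relative degree $n\ge2$. For such a function, Bode's integral formula~\cite{freudenberg} expresses the sum of the real parts of the right half-plane zeros of $1-\Lambda$ as
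\[
H=\frac1{2\pi}\int_\R\ln|1-\Lambda(\ii\omega)|\,d\omega .
\]
Put $f_t(\omega)=(1-t)\ln|G(\ii\omega)|+t\ln|G_1(\ii\omega)|$ for $t\in[0,1]$. With $t=m/n$ we have $\ln|\Lambda|=nf_t$, and so
\[
\big|\ln|1-\Lambda|-n\max\{f_t,0\}\big|\le-\ln\big(1-e^{-n|f_t|}\big)\le-\ln\big(1-e^{-2|f_t|}\big).
\]
We show that the integral of the right side is bounded uniformly in $t$. For large $|\omega|$ the integrand is $O(\omega^{-2})$. On a compact interval it is at most $C+\big|\ln|f_t|\big|$. The function $f_t(\omega)$ is real analytic in $(t,\omega)$, and for no $t$ does it vanish identically in $\omega$. By the Weierstrass preparation theorem, it is locally a nonvanishing function times a monic polynomial in $\omega$ with bounded roots. The integral of $\big|\ln|f_t|\big|$ is thus locally bounded, and compactness gives the uniform bound.

Finally, $f_t\le0$ outside $[-\omega_c,\omega_c]$, and $|f_t-f_0|\le Ct$ inside. Therefore
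\[
H=\frac n{2\pi}\int_\R\max\{f_t,0\}\,d\omega+O(1)=hn+O(m).
\]

(d) Choose $\lambda_*$ with $\Re\lambda_*>0$, $|G(\lambda_*)|=1$, and $\theta(\lambda_*)<\Delta$. Take a closed disc around $\lambda_*$, inside $\Re z>0$, on which $\theta<\Delta$. Fix analytic logarithms of $G$ and $G_1$ there. After shrinking the disc, $|\log G-\log G(\lambda_*)|$ has a positive minimum on its boundary. Since $\log G(\lambda_*)$ is imaginary, it lies within $\pi/n$ of $2\pi\ii k/n$ for some integer $k$. If $t=m/n$ and $1/n$ are small, Rouch\'e's theorem shows that $(1-t)\log G+t\log G_1-2\pi\ii k/n$ has a zero in the disc. At that point $\Lambda=1$.
\end{proof}

\subsection*{B. Proofs for the extensions}
\begin{proof}[Proof of Prop.~\ref{prop:lk}]
The first form in~\eqref{eq:lk}, evaluated at $\dot x=A_cx$, shows that $A_c$ is Hurwitz. Put $\gamma=2/\Delta$ and $v=\gamma\eta$. Averaging the two forms and extending them to complex vectors gives
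\[
2\Re(x^*P\dot x)+\gamma^{-1}|\dot x|_U^2\le\gamma|\eta|_U^2
\quad\text{whenever }\dot x=A_cx-A_1\eta .
\]
For $\Re z\ge0$, let $T(z)=-(zI-A_c)^{-1}A_1$, and insert $x=T(z)\eta$ and $\dot x=zx$. This shows that $zT(z)$ has norm at most $\gamma$ with respect to $|\cdot|_U$. As $T$ has rank at most $m$, it has at most $m$ nonzero eigenvalues, each of modulus at most $\gamma/|z|$.

Since $I-T(z)=(zI-A_c)^{-1}(zI-A)$, we obtain $|\lambda_j|\le\gamma$. Moreover,
\[
f(z)=\Big(\frac z{z+\gamma}\Big)^m\det(I-T(z))
\]
is analytic on $\Re z\ge0$ and vanishes at the $\lambda_j$ with their multiplicities. It satisfies
\[
|f(z)|\le\Big(\frac{|z|+\gamma}{|z+\gamma|}\Big)^m\le2^{m/2},\qquad|f(2\gamma)|\ge3^{-m}.
\]
Divide $f$ by the Blaschke factors of the $\lambda_j$ with $\sigma_j>0$ and apply the maximum principle:
\[
18^{-m}\le\prod_j\frac{|2\gamma-\lambda_j|^2}{|2\gamma+\bar\lambda_j|^2}
=\prod_j\Big(1-\frac{8\gamma\sigma_j}{|2\gamma+\bar\lambda_j|^2}\Big)\le e^{-8H/(9\gamma)}=e^{-4H\Delta/9}.
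\]
Hence $H\Delta\le\frac94m\ln18\le7m$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:delay}]
We may assume $H,\Sigma>0$. Pass to the block with eigenvalues in $\Re z>0$, still written $(A,B)$, with input columns $B_i$. Let $L=\lceil\Delta/\Sigma\rceil\ge2$ and $\tau=\Delta/L$, so that $\Sigma/2\le\tau\le\Sigma$. Put $E=e^{-A\tau}$ and $F=E^{-L}$, and use only the delays $0$ and $\tau$. Then $y_k=Ax(k\Delta)+Bu_{k-1}$ obeys
\[
y_{k+1}=F\Big(y_k+\bar Bw_k+\sum_{i=1}^m\pm\tilde B_iw_k^i\Big),\qquad
\bar B=\tfrac12(I+E)B,\quad\tilde B=\tfrac12(I-E)B,
\]
where the $i$th sign records the delay of driver $i$. The input is constant during the second half of each period, so $x\to0$ implies $y_k\to0$. Apply Lemma~\ref{lem:riccati} with independent fair signs. By~\eqref{eq:moment}, the pair $(E,B)$ is controllable. Equation~\eqref{eq:bellman} becomes
\[
|y|_P^2=\min_w\Big(\sum_iR_i(w^i)^2+|F(y+\bar Bw)|_P^2\Big),\qquad R_i=1+|F\tilde B_i|_P^2 .
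\]
Rescale the inputs by replacing $B_i$ with $B_i/\sqrt{R_i}$. The weights become one, and $|F\tilde B_i|_P<1$.

Follow the minimizers in $y\mapsto F(y+\bar Bw)$ from $y=F\tilde B_i$. The states stay bounded, and the total input energy is less than one. Collecting these inputs as columns gives $m\times m$ matrices $W_k$ with
\[
\tilde B+\sum_{k\ge1}F^{-k}\bar BW_k=0,
\]
where each column of the stacked sequence $(W_k)$ has norm less than one. Define matrices $\Psi_j$ by
\[
\sum_{j\ge0}\Psi_j\zeta^j=(1-\zeta)I+(1+\zeta)\sum_{k\ge1}W_k\zeta^{Lk}.
\]
Then $\Psi_0=I$ and $\sum_{j\ge1}E^jB\Psi_j=-B$. Each column of the stacked sequence $(\Psi_j)$ has norm at most $\sqrt2+2<\sqrt{12}$.

Let $X=\sum_{j\ge0}E^jBB\T(E^j)\T>0$, so that $X=EXE\T+BB\T$. The least-squares bound gives $\sum_{j\ge1}\Psi_j\T\Psi_j\ge B\T(EXE\T)^{-1}B$. By Hadamard's inequality,
\[
12^m\ge\det\sum_{j\ge0}\Psi_j\T\Psi_j
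\ge\det\big(I+B\T(EXE\T)^{-1}B\big)=\frac{\det X}{\det(EXE\T)}=e^{2H\tau}.
\]
Hence $H\Sigma\le2H\tau\le m\ln12\le3m$.
\end{proof}

\end{document}
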